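\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs,tabularx,array}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\title{Sprecher's Theorem from a Loaded Die: \\ A Short Proof of Single-Layer Universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof that a single-layer Sprecher Network of width $2n+1$ represents every continuous function on $[0,1]^n$ exactly. Earlier proofs fix the weights and then produce an inner function to suit them, by recursion or by Baire category. We reverse the order. The inner function is a classical one, the distribution function of a number whose digits are rolled with a loaded die, and a union bound shows that almost every choice of weights suits it. The inner function, the shift and the weights do not depend on the function represented. A change of variable makes the inner function Lipschitz.
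\end{abstract}

\section{Introduction and historical background}
Kolmogorov \cite{kolmogorov}, following joint progress with Arnold \cite{arnold} on Hilbert's thirteenth problem, showed that addition and continuous functions of one variable generate all continuous functions on a cube. Lorentz \cite{lorentz} observed that one outer function is enough.

\vspace{1mm}
\textbf{Sprecher's formula.} Sprecher \cite{sprecher1965} reduced the inner functions to translates of one monotone function $\phi$, writing each $f\in C([0,1]^n)$ as
\begin{equation}\label{eq:sprecher}
f(\bx)=\sum_{q=0}^{2n}\Phi\Biggl(\,\sum_{p=1}^{n}\lambda_p\,\phi(x_p+\eta q)+q\Biggr)
\end{equation}
with $\Phi$ continuous and $\eta>0$. H\"agg, Kohn, Marchetti and Shapiro \cite{hkms} base their Sprecher Networks on this formula. Their universality theorem \cite[Theorem~1]{hkms} is the assertion that \eqref{eq:sprecher} can always be achieved, and they obtain it by citing \cite{sprecher1965}.

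\vspace{1mm}
\textbf{Existing proofs.} Most of the work in the known proofs goes into the inner function. One approach builds it recursively on finer and finer grids. This is delicate: the function in Sprecher's later algorithm \cite{sprecher1996} was corrected by K\"oppen \cite{koppen}, and Braun and Griebel \cite{braun} then proved the corrected function continuous and monotone. The other approach, due to Hedberg \cite{hedberg} and Kahane \cite{kahane}, applies Baire's theorem in a space of inner functions. It gives the simplest earlier proof that we know. Dzhenzher and Skopenkov \cite{ds} provide an exposition, and recent extensions of the theorem still follow it \cite{laczkovich,dzhenzher}.

\vspace{1mm}
\textbf{This paper.} We show that the inner function need not be adapted to the weights at all. A singular function of the kind studied by Salem \cite{salem} already works for almost all weights. To our knowledge this has not been observed before.

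\subsection{Main result}
Fix $n\ge1$ and an integer $m\ge 2n+1$, and let
$$b=m+1,\qquad \eta=\frac1m,\qquad 0<\varepsilon<b^{-4n},\qquad \Lambda=\Bigl[0,\frac1{2n}\Bigr]^n .$$

\begin{definition}[Inner function]\label{def:phi}
Let $\xi_1,\xi_2,\dots$ be independent rolls of a die whose faces $0,1,\dots,m$ have probabilities $\pi_0=1-m\varepsilon$ and $\pi_1=\dots=\pi_m=\varepsilon$. Put $X=\sum_{j\ge1}\xi_jb^{-j}$ and
$$\phi(t)=\lfloor t\rfloor+\Pr\bigl(X\le t-\lfloor t\rfloor\bigr),\qquad t\in\R .$$
\end{definition}

\begin{theorem}[Single-layer universality]\label{thm:main}
The function $\phi$ is continuous and strictly increasing, and almost every $\lambda\in\Lambda$ has the following property. For every $f\in C([0,1]^n)$ there is a continuous $\Phi:\R\to\R$ such that \eqref{eq:sprecher} holds for all $\bx\in[0,1]^n$.
\end{theorem}

This contains \cite[Theorem~1]{hkms}, with only $\Phi$ depending on $f$. For $n=2$, one may use decimal digits, $\eta=0.111\ldots$ and $\varepsilon=10^{-9}$.

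\medskip
\noindent We outline the argument (Section~\ref{sec:overview}), give it in full (Section~\ref{sec:proof}), and compare it with earlier ones (Section~\ref{sec:comparison}).

\section{Motivation and overview of the proof}\label{sec:overview}
The function $\phi$ does nearly all of its growing at numbers whose digits are mostly zero. The proof uses this in three steps.
\begin{itemize}
\item At most one of the numbers $t,t+\eta,\dots,t+2n\eta$ has mostly zero digits, and $\phi$ sends the others into a very thin set. Shifting by a number with a repeating digit is Sprecher's device \cite{sprecher1965,sprecher1996}.
\item A random linear form is unlikely to identify two distant points of a very thin set. This is the usual argument for generic projections of sets of small dimension \cite{mane,syc}.
\item Each point is thus well served by $n+1$ of the $2n+1$ terms, which outweigh the other $n$. This reduces the error by a fixed factor, and we iterate. The scheme is Kolmogorov's \cite{kolmogorov}. We run it on two level sets, as in the standard proof of Tietze's extension theorem; see Sternfeld \cite{sternfeld} for the general link between separation and representation.
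\end{itemize}
These references are for credit only. None of their results is assumed below.

\section{Core details of the proof}\label{sec:proof}
All norms, of vectors and of functions, are supremum norms, and $q$ ranges over $0,\dots,2n$.

\subsection{The inner function and its shifts}
The $j$-th digit of $t\in\R$ is $d_j(t)=\lfloor b^jt\rfloor \bmod b$. A \emph{$k$-cell} is an interval $[ib^{-k},(i+1)b^{-k})$ with $i\in\mathbb Z$. Its points share the digits $d_1,\dots,d_k$.

Every infinite sequence of rolls has probability zero, and a number has at most two expansions in base $b$. Hence $X$ has no atoms, $\phi$ is continuous, and $\phi$ fixes the integers. The increment of $\phi$ across a $k$-cell is $\pi_{d_1}\cdots\pi_{d_k}>0$, so $\phi$ is strictly increasing. Since $2n\eta<1$, the formula
$$Y_q(\bx)=\bigl(\phi(x_1+\eta q),\dots,\phi(x_n+\eta q)\bigr)$$
defines a continuous injection $Y_q:[0,1]^n\to[0,2)^n$.

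For $k\ge1$, call $t$ \emph{$k$-light} if at least half of $d_1(t),\dots,d_k(t)$ are nonzero. Let $E_k$ be the closure of $\{\phi(t): t\in[0,2)\text{ is $k$-light}\}$. By the formula for the increments,
\begin{equation}\label{eq:thin}
E_k\text{ is a union of at most $2b^k$ closed intervals of length at most }\varepsilon^{k/2}.
\end{equation}

\begin{lemma}[Most shifts land in the thin set]\label{lem:cover}
For every $k\ge1$ and $\bx\in[0,1]^n$, we have $Y_q(\bx)\in E_k^n$ for at least $n+1$ values of $q$.
\end{lemma}

\begin{proof}
The digit $d_j(t)$ is zero exactly when $b^{j-1}t\in[0,1/b)$ modulo $1$. As $b\equiv1\pmod m$,
$$b^{j-1}(t+\eta q)\equiv b^{j-1}t+q/m \pmod 1 .$$
For different $q$ these points are at least $1/m>1/b$ apart modulo $1$. So no two of the numbers $t+\eta q$ have a zero digit in the same position, and at most one of them can fail to be $k$-light. Each of the $n$ coordinates of $\bx$ therefore excludes at most one of the $2n+1$ values of $q$.
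\end{proof}

\subsection{The weights}

\begin{lemma}[Random weights separate]\label{lem:separate}
For almost every $\lambda\in\Lambda$ and every $\delta>0$ there is a $k$ such that
\begin{equation}\label{eq:separate}
\lambda\cdot u\ne\lambda\cdot v\qquad\text{whenever } u,v\in E_k^n\text{ and }\|u-v\|\ge\delta .
\end{equation}
\end{lemma}

\begin{proof}
Fix $\delta$ and $k$, put $\ell=\varepsilon^{k/2}$, and draw $\lambda$ uniformly from $\Lambda$. By \eqref{eq:thin}, $E_k^n$ is a union of at most $(2b^k)^n$ boxes with sides at most $\ell$. On each box, $\lambda\cdot u$ varies by at most $\ell/2$.

Consider two of these boxes, possibly equal, that contain points $u_0$ and $v_0$ respectively with $\|u_0-v_0\|\ge\delta$. Fix such points and put $w=u_0-v_0$. If \eqref{eq:separate} fails anywhere on this pair of boxes, then $|\lambda\cdot w|\le\ell$. Choose $p$ with $|w_p|\ge\delta$. Given the other weights, the inequality $|\lambda\cdot w|\le\ell$ confines $\lambda_p$ to an interval of length at most $2\ell/\delta$, so it has probability at most $4n\ell/\delta$. Summing over pairs of boxes, \eqref{eq:separate} fails with probability at most
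$$(2b^k)^{2n}\,\frac{4n\ell}{\delta}=\frac{4^{n+1}n}{\delta}\bigl(b^{2n}\sqrt\varepsilon\,\bigr)^k .$$
This tends to $0$ as $k\to\infty$. Hence the $\lambda$ for which \eqref{eq:separate} fails for every $k$ form a null set. Discard these null sets for $\delta=1,\frac12,\frac13,\dots$.
\end{proof}

\subsection{The outer function}
Fix $\lambda$ as in Lemma~\ref{lem:separate}. Put $c=1/(4n+4)$, and for $g\in C(\R)$ write
$$Tg(\bx)=\sum_{q=0}^{2n}g\bigl(\lambda\cdot Y_q(\bx)+q\bigr).$$
Then \eqref{eq:sprecher} reads $f=T\Phi$.

\begin{lemma}[One correction step]\label{lem:step}
For every $f\in C([0,1]^n)$ there is a $g\in C(\R)$ with $\|g\|\le c\|f\|$ and $\|f-Tg\|\le(1-c)\|f\|$.
\end{lemma}

\begin{proof}
We may assume $\|f\|=1$. The sets $A_\pm=\{\bx:\pm f(\bx)\ge\frac12\}$ are compact and disjoint, possibly empty. Since each $Y_q$ is a continuous injection, there is a $\delta>0$ with $\|Y_q(\bx)-Y_q(\by)\|\ge\delta$ for all $\bx\in A_+$, $\by\in A_-$ and all $q$. Take $k$ satisfying \eqref{eq:separate} and form the compact sets
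$$K_\pm=\bigcup_{q=0}^{2n}\bigl\{\lambda\cdot u+q:\ u\in Y_q(A_\pm)\cap E_k^n\bigr\}.$$
They are disjoint: parts with the same $q$ do not meet by \eqref{eq:separate}, and the $q$-th parts lie in $[q,q+1)$. Choose a continuous $g:\R\to[-c,c]$ equal to $\pm c$ on $K_\pm$.

Everywhere, $|Tg|\le(2n+1)c=\frac12-c$. On $A_\pm$, Lemma~\ref{lem:cover} gives $\pm Tg\ge(n+1)c-nc=c$, and so $0\le\pm(f-Tg)\le1-c$. Outside $A_+\cup A_-$ we have $|f-Tg|\le\frac12+(\frac12-c)=1-c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $f_0=f$ and $f_{j+1}=f_j-Tg_j$, where $g_j$ comes from Lemma~\ref{lem:step} applied to $f_j$. Then $\|f_j\|\le(1-c)^j\|f\|$ and $\|g_j\|\le c(1-c)^j\|f\|$. The series $\Phi=\sum_{j\ge0}g_j$ converges uniformly, so $\Phi$ is continuous and $T\Phi=\sum_{j\ge0}(f_j-f_{j+1})=f$.
\end{proof}

\begin{remark}[Range of the inner function]
The networks in \cite{hkms} use inner functions with values in $[0,1]$. Formula \eqref{eq:sprecher} evaluates $\phi$ only on $[0,2]$, so we meet this convention by clipping $\phi/2$ to $[0,1]$ and doubling $\lambda$.
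\end{remark}

\subsection{Optional refinements}
Two classical sharpenings follow with little extra work. Neither is needed for Theorem~\ref{thm:main}.

Fridman \cite{fridman} showed that the inner functions can be Lipschitz. Sprecher \cite{sprecher1972} did so for translates of one function, and Actor and Knepley \cite{actor} gave an algorithm for such a function. We use Kahane's idea of reparametrizing by arc length \cite{kahane}, in a form that commutes with the shift.

\begin{corollary}[Lipschitz inner function]\label{cor:lip}
Let $h(t)=\frac1m\sum_{r=0}^{m-1}\bigl(\phi(t+\eta r)-\phi(\eta r)\bigr)$. Then $\tilde\phi=\phi\circ h^{-1}$ is $m$-Lipschitz, and Theorem~\ref{thm:main} holds for $\tilde\phi$ with the same $\eta$ and the same weights.
\end{corollary}

\begin{proof}
The function $h$ is continuous and strictly increasing, with $h(0)=0$. Telescoping gives $h(t+\eta)-h(t)=(\phi(t+1)-\phi(t))/m=\eta$. So $h$ is a homeomorphism of $\R$ that commutes with translation by $\eta$ and maps $[0,1]$ onto itself. For $s<t$, the term $r=0$ gives $\phi(t)-\phi(s)\le m(h(t)-h(s))$, which is the Lipschitz bound. Apply Theorem~\ref{thm:main} to $\by\mapsto f(h(y_1),\dots,h(y_n))$ and substitute $y_p=h^{-1}(x_p)$, noting that $\phi(y_p+\eta q)=\tilde\phi(x_p+\eta q)$.
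\end{proof}

In \cite{sprecher1965} the weights are powers of a single number. For this it suffices to load the die more heavily.

\begin{prop}[Geometric weights]
If $\varepsilon<b^{-4n^2}$, then for almost every $\theta\in[0,\frac1{2n}]$ the conclusions of Theorem~\ref{thm:main} and Corollary~\ref{cor:lip} hold with $\lambda_p=\theta^p$.
\end{prop}

\begin{proof}
Only the probability estimate in Lemma~\ref{lem:separate} changes. Let $P(\theta)=\sum_{p=1}^nw_p\theta^p$ with $\|w\|\ge\delta$, and suppose that the compact set $\{\theta\in[0,1]:|P(\theta)|\le\ell\}$ has measure $s>0$. Cutting it into $n$ consecutive parts of equal measure, we find in it $n+1$ points at mutual distances at least $s/n$. The Lagrange basis polynomials for these points have coefficients of modulus at most $(2n/s)^n$. Interpolating $P$ gives $\delta\le(n+1)\ell(2n/s)^n$, that is, $s\le2n((n+1)\ell/\delta)^{1/n}$. For uniformly drawn $\theta$, the union bound becomes $C_{n,\delta}\,(b^{2n}\varepsilon^{1/(2n)})^k$, which again tends to $0$.
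\end{proof}

\section{Comparison with related proofs}\label{sec:comparison}
Table~\ref{tab:comparison} sets the three approaches side by side. All of them end with Kolmogorov's majority estimate and a geometric series, so they differ in what comes before.

\begin{table}[ht]
\centering
\small
\caption{Three routes to the representation theorem.}
\label{tab:comparison}
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\linewidth}{@{}lYYY@{}}
\toprule
Feature & Recursion \cite{sprecher1996,koppen,braun} & Category \cite{hedberg,kahane,ds} & This paper\\
\midrule
\textbf{Inner function} & Limit of a recursion on grids & Generic $(2n+1)$-tuple & Classical distribution function\\
\textbf{Work to obtain it} & Convergence, continuity and monotonicity estimates & Openness, density, separability, Baire's theorem & Product formula for increments\\
\textbf{Weights} & Lacunary series & Fixed in advance & Almost any\\
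\textbf{Separation} & Gap estimates at each scale & Distinct values on plateaus & Union bound\\
\bottomrule
\end{tabularx}
\end{table}

The closest competitor is the category proof. It works in a complete space of $(2n+1)$-tuples of functions and shows that the tuples admitting a correction step for a given $f$ form an open dense set. Density requires building staircases on interlocking systems of intervals, close to a given tuple, with plateau values that separate the resulting cubes. Baire's theorem then handles a countable dense family of targets, and an approximation argument handles the rest. To reach \eqref{eq:sprecher}, the $2n+1$ functions must still be assembled into one monotone function.

Lemmas~\ref{lem:cover} and~\ref{lem:separate} replace all of these steps by a pigeonhole argument and a union bound. No inner function is approximated, perturbed or assembled. Neither lemma mentions $f$, so independence of the target needs no argument. The proof also names its inner function, which the category proof does not.

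\section{Limitations and future work}
Random weights succeed with probability one, but for $n\ge2$ the proof does not certify any particular vector. In this respect the earlier proofs give more. Some exceptions are unavoidable: if $\lambda_1=\lambda_2$, the right side of \eqref{eq:sprecher} is symmetric in $x_1$ and $x_2$. It would be interesting to exhibit specific admissible weights for the function of Definition~\ref{def:phi}.

We obtain no regularity of $\Phi$ beyond continuity, and we do not address the conjectures of \cite{hkms} on deep and vector-valued networks.

\section{Conclusion}
Sprecher's formula needs only a continuous, strictly increasing function that, at fine scales, sends all but one of the shifts of each point into a sufficiently thin set. The distribution function of a loaded die does this, and almost any weights then give a universal single-layer network.

\begin{thebibliography}{99}
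\small
\bibitem{actor} J. Actor and M. G. Knepley, An algorithm for computing Lipschitz inner functions in Kolmogorov's superposition theorem, arXiv:1712.08286 (2017).
\bibitem{arnold} V. I. Arnold, On functions of three variables, \emph{Dokl. Akad. Nauk SSSR} 114 (1957), 679--681.
\bibitem{braun} J. Braun and M. Griebel, On a constructive proof of Kolmogorov's superposition theorem, \emph{Constr. Approx.} 30 (2009), 653--675.
\bibitem{dzhenzher} S. V. Dzhenzher, Kolmogorov--Arnold stability under random translations, arXiv:2612.34238 (2026).
\bibitem{ds} S. Dzhenzher and A. Skopenkov, A structured proof of Kolmogorov's Superposition Theorem, arXiv:2105.00408 (2021).
\bibitem{fridman} B. L. Fridman, An improvement in the smoothness of the functions in A. N. Kolmogorov's theorem on superpositions, \emph{Dokl. Akad. Nauk SSSR} 177 (1967), 1019--1022.
\bibitem{hkms} C. H\"agg, K. Kohn, G. L. Marchetti and B. Shapiro, Sprecher Networks: A parameter-efficient Kolmogorov--Arnold architecture, arXiv:2512.19367 (2025).
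\bibitem{hedberg} T. Hedberg, The Kolmogorov superposition theorem, Appendix II in H. S. Shapiro, \emph{Topics in Approximation Theory}, Lecture Notes in Math. 187, Springer, 1971, 267--275.
\bibitem{kahane} J.-P. Kahane, Sur le th\'eor\`eme de superposition de Kolmogorov, \emph{J. Approx. Theory} 13 (1975), 229--234.
\bibitem{kolmogorov} A. N. Kolmogorov, On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition, \emph{Dokl. Akad. Nauk SSSR} 114 (1957), 953--956.
\bibitem{koppen} M. K\"oppen, On the training of a Kolmogorov network, \emph{ICANN 2002}, Lecture Notes in Comput. Sci. 2415, Springer, 2002, 474--479.
\bibitem{laczkovich} M. Laczkovich, A superposition theorem of Kolmogorov type for bounded continuous functions, arXiv:2104.13696 (2021).
\bibitem{lorentz} G. G. Lorentz, Metric entropy, widths, and superpositions of functions, \emph{Amer. Math. Monthly} 69 (1962), 469--485.
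\bibitem{mane} R. Ma\~n\'e, On the dimension of the compact invariant sets of certain non-linear maps, Lecture Notes in Math. 898, Springer, 1981, 230--242.
\bibitem{salem} R. Salem, On some singular monotonic functions which are strictly increasing, \emph{Trans. Amer. Math. Soc.} 53 (1943), 427--439.
\bibitem{syc} T. Sauer, J. A. Yorke and M. Casdagli, Embedology, \emph{J. Stat. Phys.} 65 (1991), 579--616.
\bibitem{sprecher1965} D. A. Sprecher, On the structure of continuous functions of several variables, \emph{Trans. Amer. Math. Soc.} 115 (1965), 340--355.
\bibitem{sprecher1972} D. A. Sprecher, An improvement in the superposition theorem of Kolmogorov, \emph{J. Math. Anal. Appl.} 38 (1972), 208--213.
\bibitem{sprecher1996} D. A. Sprecher, A numerical implementation of Kolmogorov's superpositions, \emph{Neural Networks} 9 (1996), 765--772.
\bibitem{sternfeld} Y. Sternfeld, Hilbert's 13th problem and dimension, Lecture Notes in Math. 1376, Springer, 1989, 1--49.
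\end{thebibliography}

\end{document}
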